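# Polynomial Regularity Estimates for the Periodic $L^2$ Optimal Transport Problem with Applications to Newton's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the optimal transport map for the quadratic cost between two positive, Hölder continuous, periodic densities satisfies a regularity estimate which is polynomial in all the data. If both densities are at least $1/K$ and have $C^\alpha$ norm at most $K$, where $K\ge2$, then the derivative of the map has $C^\alpha$ norm at most $K^C$. The exponent $C$ depends only on $\alpha$ and on the dimension $d$. The same holds for non-periodic densities on a cube. If the logarithms of two periodic densities are $\Lambda$-semiconvex, with $\Lambda\ge1$, we bound the Lipschitz constant explicitly by $(5d^2\Lambda)^{\lceil\log_2d\rceil+2}$ times the contrast of the target. Examples show that the linear dependence on the contrast and the logarithmic growth of the exponent are both necessary. As an application, when the target also has $C^{2,\alpha}$ norm at most $K$, the periodic damped Newton algorithm (before discretization) converges with a damping parameter, and a number of steps, polynomial in $K$.

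## 1. Introduction

The $L^2$ optimal transport problem asks for the map $T$ that carries a probability density $f$ onto another density $g$ with the least mean squared displacement. By Brenier's theorem [2], this map is the gradient of a convex function $\Psi$. By the theory of Caffarelli [3, 4], adapted to periodic measures by Cordero-Erausquin [7], $\Psi$ is a classical solution of the Monge–Ampère equation
$$g(\nabla\Psi)\det D^2\Psi=f \tag{1.1}$$
when the densities are periodic, positive and Hölder continuous. The size of $D^2\Psi$ and of its inverse is then the condition number of the problem, since it determines the ellipticity of the linearized equation.

We are concerned here with how large this condition number can be. The question arises in the work of Saumier, Agueh and Khouider [16], who extended the damped Newton algorithm of Loeper and Rapetti [14] to non-uniform targets and applied it to images. Their convergence theorem requires a sufficiently large damping parameter $\tau$. They observe that $\tau$ seems to grow with the Hölder norms of the densities and as the densities approach zero, and they leave its a priori choice open because the constants of the regularity theory are inaccessible. Images have fine details and dark regions together, so both effects must be controlled at once.

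The closest earlier result is due to Figalli, Jhaveri and Mooney [9]. For strictly convex solutions of $\det D^2\Psi=h$, they bound the $C^{2,\alpha}$ norm by a power of $\|h\|_{C^\alpha}$, with a power that depends on the upper and lower bounds of $h$. Such arguments start from the Hölder exponent of $\nabla\Psi$ for merely bounded densities, estimated in [10]. That exponent does tend to zero as the contrast grows, by the examples of Wang [17], and the sharp Sobolev exponents found recently degenerate as well [15, 18]. Following the constants along this route gives a bound that is exponential in a power of the contrast.

The other classical route is Pogorelov's maximum principle. It gives polynomial bounds for $C^2$ data when one density is uniform, and it gives Caffarelli's contraction theorem [5] for uniformly log-concave targets; see [6, 12] for perturbations of that setting. For two general densities, the usual test function leads to a factor exponential in $\|D^2\log g\|_\infty$. To our knowledge, no polynomial estimate was known in general dimension, even for smooth data.

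Our goal is to remove these exponentials. We prove the following for periodic densities.

* If $f,g\ge1/K$ and $\|f\|_{C^\alpha},\|g\|_{C^\alpha}\le K$, with $K\ge2$, then $\|D^2\Psi\|_{C^\alpha}\le K^{C(d,\alpha)}$ (Theorem 4.3). This extends to the cube (Corollary 6.2).
* If $D^2\log f$ and $D^2\log g$ are at least $-\Lambda I$, with $\Lambda\ge1$, then
$$\operatorname{Lip}(T)\le(5d^2\Lambda)^{\lceil\log_2d\rceil+2}\,\frac{\sup g}{\inf g}$$
(Theorem 3.2). No exponent of $\Lambda$ below $\frac12\lfloor\log_2d\rfloor$ is possible, whatever the dependence on $d$ and on the contrast (Theorem 6.1).
* Under the hypotheses of the first item, and if $\|g\|_{C^{2,\alpha}}\le K$, the algorithm of [16] converges, before discretization, for every $\tau\ge K^{C(d,\alpha)}$ (Theorem 5.1).

The main idea is to estimate the quantity $g(T)\det(I+DT/\varepsilon)$ rather than the largest eigenvalue of $DT$. In the equation satisfied by its logarithm, the terms responsible for the exponential cancel exactly. Logarithms of volume elements have been used as subsolutions for special Lagrangian equations, notably by Yuan [19], and the underlying calculus for (1.1) is standard (see [13]). What we add is this cancellation for two arbitrary densities, an iteration in $\varepsilon$, and an integral form of the estimate that can be combined with Caffarelli's perturbation method at polynomial cost.

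Section 2 fixes the setting. Section 3 contains the main identity and the explicit bound, and Section 4 treats Hölder densities. The Newton algorithm is studied in Section 5. Section 6 gives examples, and Section 7 some final remarks.

## 2. Problem setting

Periodic means $\mathbb Z^d$-periodic, and a periodic density has integral one on $\Omega=[0,1]^d$. We fix $0<\alpha<1$ and write $\|h\|_\alpha=\sup|h|+[h]_\alpha$. The norm $\|h\|_{2,\alpha}$ is the sum of the norms $\|\cdot\|_\alpha$ of all derivatives of order at most two. We put $M_g=\sup g$ and $m_g=\inf g$, and call $M_g/m_g$ the contrast of $g$. The following facts are known [7, 3, 4]; see also [1, Section 2].

**Theorem 2.1.** *Let $f,g$ be positive periodic densities of class $C^\alpha$. There is a convex function $\Psi=|x|^2/2+u$ with $u$ periodic, unique up to a constant, such that $T=\nabla\Psi$ pushes $f$ to $g$ on the torus. The map $T$ is optimal among all couplings for the cost $\operatorname{dist}^2/2$ on the torus, and $|T(x)-x|=\operatorname{dist}(x,T(x))$. The function $\Psi$ is $C^2$, satisfies $D^2\Psi>0$, and solves (1.1). It is smooth if $f$ and $g$ are smooth.*

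The Legendre transform has the form $\Psi^*=|y|^2/2+\bar u$ with $\bar u$ periodic.

If $h$ is periodic and $D^2h\ge-\Lambda I$, then
$$|\partial_ih|\le\Lambda/2,\qquad \operatorname{osc}h\le\Lambda d/8. \tag{2.1}$$
The first bound follows by comparing $h(x\pm e_i)$ with $h(x)$, and the second by expanding at a maximum point. In particular (2.1) holds for $u$ and $\bar u$ with $\Lambda=1$.

It suffices to prove Theorems 3.2 and 4.3 for smooth densities. Indeed, mollifying $\log f$ and $\log g$ and renormalizing preserves semiconvexity and replaces $K$ by at most a fixed power of $K$. The smooth case of Theorem 4.3, together with uniqueness, then shows that the potentials converge in $C^2$. Periodic semiconvex functions are Lipschitz, so this applies to both theorems.

## 3. An explicit Lipschitz estimate

### 3.1. Derivation of the main identity

Let $\Psi$ be a smooth convex solution of (1.1) on an open set. Put $A=D^2\Psi$, $F=\log f$ and $G=\log g$. Derivatives of $G$ are evaluated at $T(x)$. Since the cofactor matrix of $A$ is divergence free,
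$$\mathcal L\varphi:=\operatorname{tr}(A^{-1}D^2\varphi)+\nabla G\cdot\nabla\varphi=\frac1f\operatorname{div}(fA^{-1}\nabla\varphi). \tag{3.1}$$
Differentiating $\log\det A+G(T)=F$ gives $\mathcal L\Psi_k=F_k$. Hence, for any smooth $H$,
$$\mathcal L(H\circ T)=\operatorname{tr}(A\,D^2H)+\nabla H\cdot\nabla F. \tag{3.2}$$
For $\varepsilon>0$ we define
$$Q_\varepsilon=\log\det(I+A/\varepsilon)+G(T).$$

**Lemma 3.1.** *At a given point, choose orthonormal coordinates in which $A=\operatorname{diag}(\lambda_i)$, and set*
$$b_k=\frac{\lambda_k}{\varepsilon+\lambda_k},\qquad c_{ijk}=\frac{\Psi_{ijk}}{\sqrt{\lambda_i\lambda_j\lambda_k}},\qquad \mathcal S=\sum_{i,j,k}(1-b_j)\,b_k\,c_{ijk}^2\ge0.$$
*Then*
$$\mathcal LQ_\varepsilon=\mathcal S+\sum_k\Big(\frac{1-b_k}{\varepsilon}F_{kk}+\varepsilon b_kG_{kk}\Big)+\nabla F\cdot\nabla G, \tag{3.3}$$
$$A^{-1}\nabla Q_\varepsilon\cdot\nabla Q_\varepsilon\le4d\,\mathcal S+2\varepsilon|\nabla G|^2+2\varepsilon^{-1}|\nabla F|^2. \tag{3.4}$$

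*Proof.* Differentiating the equation a second time gives
$$\mathcal L\Psi_{kk}=\sum_{i,j}\frac{\Psi_{ijk}^2}{\lambda_i\lambda_j}+F_{kk}-\lambda_k^2G_{kk}.$$
Therefore
$$\mathcal L\log\det(\varepsilon I+A)=\sum_k\frac{\mathcal L\Psi_{kk}}{\varepsilon+\lambda_k}-\sum_{i,j,k}\frac{\Psi_{ijk}^2}{\lambda_i(\varepsilon+\lambda_j)(\varepsilon+\lambda_k)}
=\mathcal S+\sum_k\frac{F_{kk}-\lambda_k^2G_{kk}}{\varepsilon+\lambda_k}.$$
Add (3.2) with $H=G$. Since $\lambda_k-\lambda_k^2/(\varepsilon+\lambda_k)=\varepsilon b_k$, we obtain (3.3).

The once differentiated equation reads $\sum_kc_{kki}+\sqrt{\lambda_i}\,G_i=F_i/\sqrt{\lambda_i}$. It yields two expressions for the gradient:
$$\frac{\partial_iQ_\varepsilon}{\sqrt{\lambda_i}}=\sum_kb_kc_{kki}+\sqrt{\lambda_i}\,G_i=-\sum_j(1-b_j)c_{jji}+\frac{F_i}{\sqrt{\lambda_i}}.$$
If $\lambda_i\le\varepsilon$, then $1-b_i\ge1/2$, and the square of the first expression is at most
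$$4d\sum_k(1-b_i)b_kc_{kik}^2+2\varepsilon G_i^2.$$
If $\lambda_i>\varepsilon$, then $b_i>1/2$, and the square of the second is at most
$$4d\sum_j(1-b_j)b_ic_{jji}^2+2F_i^2/\varepsilon.$$
No term of $\mathcal S$ occurs twice in these sums. Adding them gives (3.4). ∎

The point of (3.3) is that the coefficients of $D^2F$ and $D^2G$ are bounded independently of $A$.

### 3.2. Proof of the estimate

**Theorem 3.2.** *Let $f,g$ be positive continuous periodic densities. Assume that $D^2\log f\ge-\Lambda I$ and $D^2\log g\ge-\Lambda I$ in the sense of distributions, with $\Lambda\ge1$. Then, for every $x$,*
$$\|DT(x)\|\le(5d^2\Lambda)^{\lceil\log_2d\rceil+2}\,\frac{M_g}{g(T(x))}.$$

*Proof.* Put $\Gamma=5d^2\Lambda$ and
$$N_\varepsilon(x)=\frac{g(T(x))}{M_g}\det\Big(I+\frac{A(x)}\varepsilon\Big),\qquad N(\varepsilon)=\max_xN_\varepsilon(x).$$
Let $\varepsilon\ge\Lambda$, and let $x_\varepsilon$ be a maximum point of the periodic function $Q_\varepsilon-\bar u(T)/d$. By (2.1),
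$$N(\varepsilon)\le e^{1/8}N_\varepsilon(x_\varepsilon). \tag{3.5}$$
From (2.1), (3.2) and (3.3) we have
$$\mathcal LQ_\varepsilon\ge-d\Lambda\varepsilon-\frac{d\Lambda^2}4,\qquad
-\mathcal L(\bar u\circ T)\ge\operatorname{tr}A-d-\frac{d\Lambda}4.$$
The maximum principle therefore gives $\operatorname{tr}A\le\frac52d^2\Lambda\varepsilon$ at $x_\varepsilon$. In particular, $2+\lambda_i/\varepsilon\le\Gamma$ at this point for every $i$.

We use this in two ways. First, (3.5) gives $N(\Lambda)\le e^{1/8}\Gamma^d$. Second, at $x_\varepsilon$,
$$(1+\lambda_i/\varepsilon)^2\le1+\Gamma\lambda_i/\varepsilon.$$
Since $g/M_g\le1$, it follows that $N_\varepsilon(x_\varepsilon)^2\le N(\varepsilon/\Gamma)$. Hence
$$N(\varepsilon)^2\le e^{1/4}N(\varepsilon/\Gamma).$$
The numbers $n_j=e^{-1/4}N(\Gamma^j\Lambda)$ thus satisfy $n_0\le\Gamma^d$ and $n_{j+1}^2\le n_j$. For $k=\lceil\log_2d\rceil$ we get $n_k\le\Gamma$. With $\varepsilon=\Gamma^k\Lambda$ we conclude that
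$$\|A\|\,\frac{g(T)}{M_g}\le\varepsilon N(\varepsilon)\le e^{1/4}\Lambda\Gamma^{k+1}\le\Gamma^{k+2}.\qquad∎$$

## 4. Hölder continuous densities

In this section $f$ and $g$ are periodic densities satisfying
$$K\ge2,\qquad f,g\ge1/K,\qquad \|f\|_\alpha,\ \|g\|_\alpha\le K. \tag{4.1}$$
As explained in Section 2, we take them smooth in the proofs. We write $a\lesssim b$ when $a\le K^Cb$ with $C$ depending only on $d$ and $\alpha$. Since $K\ge2$, this notation absorbs constants depending on $d$ and $\alpha$.

### 4.1. Sections

We use John's lemma and two classical estimates, all of which can be found in [8]. Let $S$ be a bounded convex domain, and let $v$ be convex with $v=0$ on $\partial S$. Alexandrov's estimate states that
$$|v(x)|^d\le C_d(\operatorname{diam}S)^{d-1}\operatorname{dist}(x,\partial S)\int_S\det D^2v. \tag{4.2}$$
Caffarelli's estimate [3] states that if $B_1\subset S\subset B_d$, $\frac12\le\det D^2v\le2$ and $[\det D^2v]_\beta\le1$ with $0<\beta<1$, then
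$$\|v\|_{C^{2,\beta}(S')}\le C\big(d,\beta,\operatorname{dist}(S',\partial S)\big)\qquad\text{for }S'\Subset S. \tag{4.3}$$

Fix a point $x_0$, let $y_0=T(x_0)$, and consider the sections
$$S_t=\{x:\Psi(x)-\Psi(x_0)-y_0\cdot(x-x_0)<t\}.$$
Given a matrix $J$ with $\det J=1$, we introduce the normalized variables and potential
$$x=x_0+\sqrt t\,J\xi,\qquad y=y_0+\sqrt t\,J^{-T}\zeta,\qquad v(\xi)=\frac{\Psi(x)-\Psi(x_0)-y_0\cdot(x-x_0)}t. \tag{4.4}$$
Then $y=T(x)$ becomes $\zeta=\nabla v(\xi)$, and $D^2v=J^TAJ$. The next lemma is classical (compare [10]). We include the proof to show that its constants are polynomial.

**Lemma 4.1.** *There is $1\le\rho\lesssim1$ such that, for each $0<t\le1$, one can choose $J=J_t$ with the following properties.*

1. *$B_{1/\rho}\subset\{v<1\}\subset B_\rho$.*
2. *If $\zeta=\nabla v(\xi)$, $s\ge1$, and either $v(\xi)\le s$ or $v^*(\zeta)\le s$, then $v(\xi)$, $v^*(\zeta)$, $|\xi|$ and $|\zeta|$ are all $\lesssim s$.*
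3. *$\sqrt t\,\|J\|\lesssim1$ and $\sqrt t\,\|J^{-1}\|\lesssim1$.*

*Proof.* We have $K^{-2}\le\det D^2v\le K^2$. For any $t>0$, John's lemma provides $J$ such that $\{v<1\}$ lies between concentric balls of radii $a$ and $da$. Comparison with a paraboloid on the inner ball gives $a^2\le2K^{2/d}$. By (4.2), the set $\{v\le1/2\}$ is at distance $\gtrsim1$ from $\{v=1\}$. This proves 1.

It also gives $|\nabla v|\lesssim1$, and hence $\xi\cdot\nabla v\lesssim v$, on $\{v=1/2\}$. The last inequality is invariant under the changes of variables (4.4), and $t$ was arbitrary, so it holds everywhere. The same argument applies to $v^*$. Since $v(\xi)+v^*(\zeta)=\xi\cdot\zeta$, we obtain $v^*(\zeta)\lesssim v(\xi)$ and $v(\xi)\lesssim v^*(\zeta)$. By 1 and convexity,
$$|\xi|\le\rho\max(1,v(\xi)),\qquad |\zeta|\le\rho\,(1+v^*(\zeta)).$$
This proves 2, and shows that $v^*\le1$ on $B_{1/\rho}$.

Finally, by (2.1), sections of $\Psi$ and $\Psi^*$ of bounded height have diameter bounded in terms of $d$. This gives 3. ∎

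By property 2, when $1\le s\lesssim1$ the distance between $\{v\le s\}$ and $\{v\ge s+1\}$ is $\gtrsim1$. The same is true for $v^*$.

We measure the eccentricity of $S_t$ by
$$e(t)=\det(I+E_t),\qquad E_t=J_t^TJ_t.$$
Since $\det E_t=1$, we also have $e(t)=\det(I+E_t^{-1})$. Consequently
$$\|J_t\|^2\le e(t),\qquad\|J_t^{-1}\|^2\le e(t). \tag{4.5}$$

### 4.2. Growth of the eccentricity

**Lemma 4.2.** *There are $C_1,C_2\ge1$, depending only on $d$ and $\alpha$, such that for all $P\ge2$ and $0<t\le(KP)^{-C_2}$,*
$$e(t/P)\le K^{C_1}P^{1/4}e(t).$$

*Proof.* Let $\delta=(KP)^{-C'}$, where $C'=C'(d,\alpha)$ is large enough for the smallness requirements below. Define $r$ by $K^2r^\alpha=\delta$, and choose $C_2$ so that $t\le r^2$. The constants implicit in $\lesssim$ will not depend on $P$, $\delta$ or $t$. We use the variables (4.4) at height $t$, and we denote a set or a density by the same symbol in both systems of variables.

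*Step 1: a comparison problem.* The mollifications $f_r,g_r$ at scale $r$ satisfy
$$|f_r/f-1|\le\delta,\qquad|\nabla_x\log f_r|^2+\|D_x^2\log f_r\|\lesssim r^{-2}, \tag{4.6}$$
and likewise for $g_r$. By Lemma 4.1, we can fix $4\le s\lesssim1$ such that
$$\nabla v(\{v\le3\})\subset\{v^*\le s-1\}.$$
We can then fix $s+1\le s'\lesssim1$ such that $U=\{v\le s'\}$ satisfies $\nabla v(U)\supset\{v^*\le s+1\}$.

Let $0\le\chi\le1$ be a smooth function on the torus which equals one on the projection of $\{v\le s\}$ and is supported in the projection of $\{v<s+1\}$. Set
$$\tilde f=f+\chi(af_r-f),\qquad a=\frac{\int_\Omega\chi f}{\int_\Omega\chi f_r}.$$
Define $\tilde g$ in the same way from $g$ and $v^*$. These are smooth periodic densities, with $|\tilde f/f-1|\le3\delta$ and $|\tilde g/g-1|\le3\delta$. Let $\tilde T=\nabla\tilde\Psi$ be their optimal map, and put
$$w(\xi)=\frac{\tilde\Psi(x)-y_0\cdot(x-x_0)}t+\text{constant}.$$

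*Step 2: $w$ is close to $v$.* On the torus, consider the cost
$$\mathcal G(x,y)=\tfrac12\operatorname{dist}(x,y)^2+u(x)+\bar u(y).$$
It is the minimum of $\Psi(x)+\Psi^*(y)-x\cdot y\ge0$ over all lifts of $x$ and $y$, and it vanishes on the graph of $T$. If $\bar U$ is the projection of $U$, then $\mathcal G\lesssim t$ on $\bar U\times T(\bar U)$ by Lemma 4.1.

We couple $\tilde f$ and $\tilde g$ as follows. Use $T$ to transport $f$ outside $\bar U$ and $(1-3\delta)f$ inside $\bar U$. The two remaining measures are nonnegative, are supported in $\bar U$ and $T(\bar U)$, and have the same mass, which is $\lesssim\delta t^{d/2}$. Couple them arbitrarily. The total $\mathcal G$-cost is $\lesssim\delta t^{1+d/2}$.

The map $\tilde T$ is optimal for $\mathcal G$, so its cost is no larger. Moreover, the pair $(x,\tilde T(x))$ realizes the minimum over lifts. Since $S_{5t}$ is covered by a bounded number of unit cubes, we obtain
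$$\int_{\{v<5\}}\omega\,d\xi\lesssim\delta,\qquad \omega:=v+v^*(\nabla w)-\xi\cdot\nabla w\ge0.$$

For a unit vector $\nu$ and $h=\sqrt\delta$, Fenchel's inequality gives $\omega(\xi)\ge v(\xi)-v(\xi+h\nu)+h\,\partial_\nu w(\xi)$. By convexity,
$$\partial_\nu(w-v)(\xi)\le\frac{\omega(\xi)}h+\big[\partial_\nu v(\xi+h\nu)-\partial_\nu v(\xi)\big].$$
The bracket is nonnegative. Integrating along lines parallel to $\nu$, and using $|\nabla v|\lesssim1$ on $\{v\le6\}$, we see that its integral over $\{v<5\}$ is $\lesssim h$. Taking $\nu=\pm e_i$ gives $\|\nabla(w-v)\|_{L^1(\{v<5\})}\lesssim\sqrt\delta$.

The convex set $\{v<5\}$ lies between $B_{1/\rho}$ and $B_{5\rho}$. By Poincaré's inequality we may therefore fix the constant in $w$ so that $\|w-v\|_{L^1(\{v<5\})}\lesssim\sqrt\delta$. The interior gradient bound for convex functions then gives $|\nabla w|\lesssim1$ on $\{v\le4\}$. Interpolating between the $L^1$ and Lipschitz bounds, we find
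$$\gamma:=\sup_{\{v\le3\}}|w-v|\lesssim\delta^{1/(2d+2)}.$$
We take $\delta$ so small that $\gamma\le1/(8P)$.

Let $D=\{v<2\}\cap\{w<1\}$, so that $w=1$ on $\partial D$. For $\xi\in D$, minimize
$$v(\xi')-\nabla w(\xi)\cdot\xi'+\tfrac12|\xi'-\xi|^2$$
over $\xi'\in\{v\le3\}$. Comparison with $\xi'=\xi$ and the convexity of $w$ show that the minimizer satisfies $|\xi'-\xi|\le2\sqrt\gamma$. For small $\delta$ it is thus an interior point, and $|\nabla v(\xi')-\nabla w(\xi)|\le2\sqrt\gamma$. It follows, again for small $\delta$, that $\nabla w(D)\subset\{v^*\le s\}$.

On $D$, therefore, $\tilde\Psi$ solves (1.1) with densities that are constant multiples of $f_r$ and $g_r$.

*Step 3: an integral estimate.* Write $\langle a,b\rangle=(D^2w)^{-1}a\cdot b$, and let $|\cdot|_w$ be the corresponding norm. Put $E=E_t$, $dm=\tilde f\,d\xi$, and
$$Q=\log\frac{\tilde g(\nabla w)\det(E+D^2w)}{e(t)}.$$
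Since $\det(E+D^2w)=\det(I+D^2\tilde\Psi)$, this is the function $Q_1$ of $\tilde\Psi$, up to an additive constant. Passing to normalized variables multiplies both $\mathcal LQ$ and $A^{-1}\nabla Q\cdot\nabla Q$ by $t\le r^2$. Lemma 3.1 and (4.6) thus give
$$\tilde f^{-1}\operatorname{div}\big(\tilde f\,(D^2w)^{-1}\nabla Q\big)\ge\frac{|\nabla Q|_w^2}{4d}-K^C\qquad\text{in }D. \tag{4.7}$$
Also, $E+D^2w\le(1+\Delta w)(E+I)$, so
$$e^Q\lesssim(1+\Delta w)^d. \tag{4.8}$$

We use a test function of Pogorelov type. Let $p=2d$, $\beta=64d$ and $\eta=1-w$, so that $0<\eta\le2$ in $D$. Choose $\kappa\le1$ with $\kappa\gtrsim1$ and $\kappa|\nabla w|^2\le1$ in $D$. Set
$$Y_1=\beta\log\eta,\qquad Y_2=\tfrac\kappa2|\nabla w|^2,\qquad Z=Q+Y_1+Y_2,\qquad\varphi=e^{pZ}.$$
The function $\varphi$ vanishes to order $p\beta$ on $\partial D$. Multiplying (4.7) by $\varphi$ and integrating over $D$ gives
$$\int\varphi\Big(p|\nabla Z|_w^2+\frac{|\nabla Q|_w^2}{4d}\Big)dm\le K^C\int\varphi\,dm+\sum_{i=1}^2\int\langle\nabla Y_i,\nabla\varphi\rangle\,dm. \tag{4.9}$$

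Before integrating the last two terms by parts, we change the measure. Put $\delta_0=1/(8d)$. Let $f^\circ,g^\circ$ be the mollifications of $f,g$ at the scale $r_0\gtrsim1$ defined by $K^2r_0^\alpha=\delta_0/2$. By Lemma 4.1(3), their logarithms have gradients $\lesssim1$ in the normalized variables. For small $\delta$, the measures
$$dm_1=g^\circ(\nabla w)\det D^2w\,d\xi,\qquad dm_2=f^\circ\,d\xi$$
satisfy $|dm_i/dm-1|\le\delta_0$. Replacing $dm$ by $dm_i$ in the $i$-th term of the sum therefore costs at most
$$p\delta_0\int\varphi|\nabla Y_i|_w|\nabla Z|_w\,dm\le\int\varphi\Big(\frac p4|\nabla Z|_w^2+\frac{|\nabla Y_i|_w^2}{32d}\Big)dm. \tag{4.10}$$
The divergence identity (3.1), with $g^\circ$ in place of $g$, yields
$$\begin{aligned}\int\langle\nabla Y_1,\nabla\varphi\rangle\,dm_1&=\int\varphi\Big(\frac{|\nabla Y_1|_w^2}\beta+\beta\,\frac{d+\nabla\log g^\circ\cdot\nabla w}\eta\Big)dm_1\\&\le\int\varphi\Big(\frac{|\nabla Y_1|_w^2}{32d}+\frac{K^C}\eta\Big)dm.\end{aligned}$$
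Since $\langle\nabla Y_2,\nabla\varphi\rangle=\kappa\nabla w\cdot\nabla\varphi$, we also have
$$\begin{aligned}\int\langle\nabla Y_2,\nabla\varphi\rangle\,dm_2&=-\kappa\int\varphi\,(\Delta w+\nabla\log f^\circ\cdot\nabla w)\,dm_2\\&\le\int\varphi\Big(K^C-\frac34\kappa\Delta w\Big)dm.\end{aligned}$$
Finally,
$$|\nabla Y_2|_w^2\le\kappa\Delta w,\qquad|\nabla Y_1|_w^2\le3\big(|\nabla Z|_w^2+|\nabla Q|_w^2+\kappa\Delta w\big).$$

Insert these bounds and (4.10) in (4.9). On the right side, the coefficients of $|\nabla Z|_w^2$, $|\nabla Q|_w^2$ and $\kappa\Delta w$ are at most $\frac p2+\frac3{16d}$, $\frac3{16d}$ and $-\frac12$. The first two terms are absorbed by the left side. Hence, for some $1\le\Theta\lesssim1$,
$$\int_D\frac\varphi\eta\,(\eta\Delta w-\Theta)\,dm\le0.$$
The integral of $\varphi/\eta$ over $\{\eta\Delta w>2\Theta\}$ is therefore at most its integral over $\{\eta\Delta w\le2\Theta\}$. On the latter set, (4.8) gives
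$$\varphi/\eta\lesssim\eta^{p\beta-1}(1+\Delta w)^{pd}\lesssim1.$$
So $\int_D\varphi\,dm\lesssim1$. As $\eta\ge1/4$ on $\{v<1/2\}\subset D$, we conclude that
$$\|\det(E+D^2w)\|_{L^{2d}(\{v<1/2\})}\lesssim e(t). \tag{4.11}$$

*Step 4: the smaller section.* The set $\{v<1/P\}$ corresponds to $S_{t/P}$. By Lemma 4.1 at height $t/P$, its volume is $\gtrsim P^{-d/2}$. Hölder's inequality and (4.11) give
$$\frac1{|S_{t/P}|}\int_{S_{t/P}}\det(I+D^2\tilde\Psi)\,dx\lesssim P^{1/4}e(t). \tag{4.12}$$

Let $v',w'$ be the functions $Pv,Pw$ written in the normalized variables of height $t/P$, and let $E'=E_{t/P}$. Then $|w'-v'|\le1/8$ on $\{v'\le1\}$. For $|z|<1/(8\rho)$, the function
$$w'(\xi)-z\cdot\xi+\tfrac12E'(\xi-z)\cdot(\xi-z)$$
is at most $1/4$ at $\xi=z$, and at least $3/4$ on $\{v'=1\}$. It thus has an interior minimum, at which $\nabla w'(\xi)+E'\xi=(I+E')z$.

The image of $\{v'<1\}$ under $\xi\mapsto\nabla w'(\xi)+E'\xi$ therefore contains $(I+E')B_{1/(8\rho)}$. By the area formula,
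$$\int_{\{v'<1\}}\det(E'+D^2w')\,d\xi\gtrsim e(t/P).$$
Since $\{v'<1\}\subset B_\rho$, the left side of (4.12) is $\gtrsim e(t/P)$. This proves the lemma. ∎

### 4.3. The polynomial estimate

**Theorem 4.3.** *For every $d\ge1$ and $0<\alpha<1$ there is $C=C(d,\alpha)$ such that, for all periodic densities satisfying (4.1),*
$$K^{-C}I\le D^2\Psi\le K^CI,\qquad[D^2\Psi]_\alpha\le K^C.$$

*Proof.* Take $P=K^{4C_1}$, $t_0=(KP)^{-C_2}$ and $t_j=t_0P^{-j}$. Then $P\lesssim1$ and $t_0\gtrsim1$, and $e(t_0)\lesssim1$ by Lemma 4.1(3). Lemma 4.2 gives $e(t_{j+1})\le P^{1/2}e(t_j)$. Hence $e(t_j)\lesssim t_j^{-1/2}$ for every $j$.

By (4.5) and Lemma 4.1, we obtain for $t=t_j$, and then for all $t\le t_0$,
$$S_t\supset B(x_0,K^{-C}t^{3/4}),\qquad\operatorname{diam}S_t+\operatorname{diam}T(S_t)\lesssim t^{1/4}. \tag{4.13}$$
The point $x_0$ was arbitrary. Together with (2.1), this shows that
$$|T(x)-T(x')|\lesssim|x-x'|^{1/3}\qquad\text{for }|x-x'|\le1.$$
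The periodic function $h=f/g(T)=\det D^2\Psi$ therefore satisfies $[h]_{\alpha/3}\lesssim1$ and $h\gtrsim1$.

Now map $S_t$ affinely onto a set between $B_1$ and $B_d$. Subtract an affine function from $\Psi$ and multiply by a constant, so that the result vanishes on the boundary and has right-hand side $h/h(x_0)$. In the new variables, the $C^{\alpha/3}$ seminorm of this right-hand side is $\lesssim(\operatorname{diam}S_t)^{\alpha/3}$. By (4.13), the hypotheses of (4.3) hold for some $t\gtrsim1$. By (4.2), the image of $x_0$ is at distance at least $c(d)>0$ from the boundary.

The affine map and its inverse have norms $\lesssim1$, so (4.3) gives $\|D^2\Psi(x_0)\|\lesssim1$. The lower bound on $D^2\Psi$ follows from $\det D^2\Psi\ge K^{-2}$.

We now know that $\operatorname{Lip}(T)\lesssim1$, so $[h]_\alpha\lesssim1$. Repeating the last argument with $\alpha$ in place of $\alpha/3$ bounds $[D^2\Psi]_\alpha$ on a ball of radius $\gtrsim1$ around each point. With the bound on $D^2\Psi$, this gives the global seminorm. ∎

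### 4.4. Remarks on the proof

Both mollification scales in Lemma 4.2 are needed. The fine scale $r$ makes $w$ accurate down to height $t/P$, and derivatives at this scale enter only through (3.3) and (3.4), where they are multiplied by $t$. The cutoff terms carry no such small factor, because a thin section may still be long. They are handled at the coarse scale $r_0$, which does not depend on $P$. This is why we use an integral estimate in place of the maximum principle.

## 5. The damped Newton algorithm

Let $M(u)=g(x+\nabla u)\det(I+D^2u)$. Starting from $u_0=0$, the algorithm of [16] computes periodic functions by
$$f_n=M(u_n),\qquad D_{u_n}M\cdot\theta_n=\frac{f-f_n}\tau,\qquad\int_\Omega\theta_n=0,\qquad u_{n+1}=u_n+\theta_n. \tag{5.1}$$
We normalize the exact solution by $\int_\Omega u=0$. The induction below follows [14, 16], with Theorem 4.3 supplying the constants.

**Theorem 5.1.** *Assume (4.1) and $\|g\|_{2,\alpha}\le K$. There is $C=C(d,\alpha)$ such that, for every $\tau\ge K^C$, the iteration (5.1) is well defined, $I+D^2u_n\ge K^{-C}I$ for all $n$, and*
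$$\|u_n-u\|_{2,\alpha}\le K^C\Big(1-\frac1{2\tau}\Big)^n.$$
*Moreover, with $\tau=K^C$, one may switch to $\tau=1$ after $K^{C'}$ steps, where $C'=C'(d,\alpha)$. A $C^{2,\alpha}$ error $\epsilon$ is then reached in $O(\log\log(1/\epsilon))$ further steps.*

*Proof.* Call a periodic function $z\in C^{2,\alpha}$ of mean zero *admissible* if
$$I+D^2z>0,\qquad M(z)\ge\frac1{2K},\qquad\|M(z)-f\|_\alpha\le2K.$$
The initial guess is admissible. If $z$ is admissible, then $x+\nabla z$ is a diffeomorphism of the torus. Hence $M(z)$ is a density, and $x+\nabla z$ is its optimal map to $g$. Theorem 4.3 gives
$$\|z\|_{2,\alpha}\lesssim1,\qquad I+D^2z\gtrsim I.$$

By (3.1), understood in the weak sense,
$$D_zM\cdot\theta=\operatorname{div}\big(M(z)(I+D^2z)^{-1}\nabla\theta\big).$$
In non-divergence form this operator has $C^\alpha$ coefficients, and their norms and ellipticity constants are polynomial in $K$. It has index zero from $C^{2,\alpha}$ to $C^\alpha$, and its kernel consists of the constants. Its range is therefore the space of functions of mean zero.

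For such a function $h$, the solution $\theta$ of mean zero satisfies $\|\theta\|_{L^2}\lesssim\|h\|_{L^2}$ by the energy estimate. Next, change variables linearly so that the leading coefficient is the identity at a given point, and rescale a ball of radius $K^{-C}$ to the unit ball. The operator becomes a small $C^\alpha$ perturbation of the Laplacian, and the interior Schauder estimate [11] gives
$$\|\theta\|_{2,\alpha}\lesssim\|h\|_\alpha+\|\theta\|_{L^2}\lesssim\|h\|_\alpha.$$
Finally, if $\|\theta\|_{2,\alpha}\le1$, Taylor's formula and the bound on $\|g\|_{2,\alpha}$ give
$$\|M(z+\theta)-M(z)-D_zM\cdot\theta\|_\alpha\lesssim\|\theta\|_{2,\alpha}^2.$$

Write $\sigma_n=\|f-f_n\|_\alpha$. These estimates provide $1\le\Theta\lesssim1$ with the following property. If $u_n$ is admissible and $\Theta\sigma_n\le\tau$, then $I+D^2u_{n+1}>0$ and
$$\|\theta_n\|_{2,\alpha}\le\frac{\Theta\sigma_n}\tau,\qquad f_{n+1}=f_n+\frac{f-f_n}\tau+r_n,\qquad\|r_n\|_\alpha\le\frac{\Theta\sigma_n^2}{\tau^2}.$$
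Let $\tau\ge8K^3\Theta$. As $\sigma_n\le2K$, we have $\|r_n\|_\alpha\le\sigma_n/(4K^2\tau)\le1/(2K\tau)$. Hence
$$\sigma_{n+1}\le\Big(1-\frac1{2\tau}\Big)\sigma_n,\qquad f_{n+1}\ge\frac{1-1/\tau}{2K}+\frac1{K\tau}-\frac1{2K\tau}=\frac1{2K}.$$
All iterates are thus admissible. The series $\sum\theta_n$ converges in $C^{2,\alpha}$, its sum is $u$ by uniqueness, and $\|u_n-u\|_{2,\alpha}\le2\Theta\sigma_n$.

After $\lceil2\tau\log(4K^2\Theta)\rceil$ steps we have $\Theta\sigma_n\le1/(2K)$. From then on, steps with $\tau=1$ satisfy $\Theta\sigma_{n+1}\le(\Theta\sigma_n)^2$ and preserve admissibility. This proves the last assertion. ∎

Polynomial damping is necessary if the iterates are to remain convex. Take $d=1$, $f=1$ and
$$g=(1-m)g_0+m\big(1-\tfrac12\cos10\pi x\big),$$
where $g_0$ is a fixed smooth even periodic density vanishing on $[-\frac14,\frac14]$. For small $m$, the hypotheses hold with $K=2/m$. By symmetry, $\tau g\theta_0'=\int_0^x(1-g)$. At $x=1/4$ we have $g=m$ and $g'=5\pi m$, and the integral is at least $1/5$. So
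$$\theta_0''(1/4)\le\frac{1-\pi}{\tau m}<-\frac K\tau,$$
and $x^2/2+u_1$ fails to be convex whenever $\tau\le K$.

## 6. Examples

### 6.1. Optimality of the estimates

The first power of the contrast in Theorem 3.2 cannot be lowered. Take $f=1$, and $g$ proportional to $\exp(\Lambda\cos(2\pi y_1)/4\pi^2)$. The problem is one-dimensional, so $\operatorname{Lip}(T)=1/m_g$. Here $M_g=O(\sqrt\Lambda)$, while the contrast is $e^{\Lambda/2\pi^2}$.

We next show that the exponent must grow like $\log d$. Each round of the construction uses the anisotropic scaling behind the examples of [17, 9]. The rounds are then arranged as a knockout tournament between the coordinate directions.

**Theorem 6.1.** *Let $d\ge2$, $k=\lfloor\log_2d\rfloor$ and $0<s<k$. There is $R=R(d,s)$ such that, for arbitrarily large $L$, some smooth periodic density $g$ satisfies*
$$1/R\le g\le R,\qquad|\nabla\log g|\le L,\qquad\|D^2\log g\|\le L^2,$$
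*while the optimal map from $f=1$ to $g$ has Lipschitz constant at least $L^s$.*

*Proof.* We construct a smooth $\Phi$ with $D^2\Phi>0$ and $\Phi-|y|^2/2$ periodic. Then $g=\det D^2\Phi$ is a periodic density and $T=(\nabla\Phi)^{-1}$. Let $c=1/(16\sqrt d)$, and fix $0<\vartheta\le1/4$ with $\vartheta^{k-s}<c^{ks}$.

*A profile.* Let $\mathcal I$ be a set of indices split into two halves $\mathcal I'$ and $\mathcal I''$ of equal size. Choose a smooth even function $h$ with $h''>0$, $|h'|\le2c$, and $h(z)=z^2/(2\vartheta)$ for $|z|\le c\vartheta$. On $\mathbb R^{\mathcal I}$ put
$$q(\xi)=\frac18+\frac\vartheta2\sum_{i\in\mathcal I'}\xi_i^2+\sum_{i\in\mathcal I''}h(\xi_i).$$
We have $q\le3|\xi|^2/8$ for $|\xi|\ge1$, and $q>|\xi|^2/2+1/16$ on $[-c,c]^{\mathcal I}$.

Take the regularized maximum of $q$ and $|\xi|^2/2$. That is, in the formula $\max(a,b)=(a+b+|a-b|)/2$, replace $|\cdot|$ by a smooth convex function that agrees with it outside $[-\frac1{16},\frac1{16}]$. The result has a positive definite Hessian and equals $q$ on $[-c,c]^{\mathcal I}$. It has the form $|\xi|^2/2+\psi$, with $\psi$ compactly supported in the open unit ball.

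*One step.* Suppose that $\Phi=\frac12\sum a_iy_i^2+\text{constant}$ on the box $\{|y_i|\le\ell_i\}$, and that for some $t>0$,
$$\prod_ia_i=1,\qquad a_i\ell_i^2=t\ \ (i\in\mathcal I),\qquad a_i\ell_i^2\ge t/\gamma^2\ \ (i\notin\mathcal I). \tag{6.1}$$
Here $\gamma=\gamma(d,\vartheta)>0$ is small. Fix a smooth cutoff $0\le\chi\le1$ in the variables outside $\mathcal I$. It equals one when all of them lie in $[-c,c]$, and is compactly supported where all of them lie in $(-1,1)$. If there are no such variables, put $\chi=1$. Add to $\Phi$, periodically, the function
$$t\,\chi\big((y_i/\ell_i)_{i\notin\mathcal I}\big)\,\psi\big((y_i/\ell_i)_{i\in\mathcal I}\big).$$

On the box, the matrix $(\Phi_{ij}/\sqrt{a_ia_j})$ now has $\mathcal I$-block $I+\chi D^2\psi$, which is uniformly positive definite. Its other entries differ from those of the identity by $O(\gamma)$. For small $\gamma$ it is therefore positive definite, and its determinant $g$ lies in $[1/R,R]$ with $R=R(d,\vartheta)$. As a function of the variables $y_i/\ell_i$, the density $g$ has $C^2$ norm at most $C(d,\vartheta)$.

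The new $\Phi$ is quadratic on a smaller box. There (6.1) holds with $t$ replaced by $c^2\vartheta t$ and with the following values.

| index | new $a_i$ | new $\ell_i$ |
|---|---|---|
| $i\in\mathcal I'$ | $\vartheta a_i$ | $c\ell_i$ |
| $i\in\mathcal I''$ | $a_i/\vartheta$ | $c\vartheta\ell_i$ |
| $i\notin\mathcal I$ | $a_i$ | $c\ell_i$ |

*The rounds.* Start from $\Phi=|y|^2/2$ and $\mathcal I=\{1,\dots,2^k\}$, with $\ell_i=\gamma/4$ on $\mathcal I$ and $\ell_i=1/4$ elsewhere. A round consists of $n$ steps with the same splitting. After a round, replace $\mathcal I$ by $\mathcal I'$, multiply $\ell_i$ by $\gamma$ for $i\in\mathcal I'$, and multiply $t$ by $\gamma^2$. This restores (6.1) for the new set $\mathcal I$.

After $k$ rounds one index has $a_i=\vartheta^{kn}$, so $\operatorname{Lip}(T)\ge\vartheta^{-kn}$. Each index has belonged to $\mathcal I''$ in at most one round. All the widths used are thus at least $\frac14\gamma^k(c^k\vartheta)^n$, and the derivative bounds hold with $L=C(d,\vartheta)(c^k\vartheta)^{-n}$. By the choice of $\vartheta$, we have $\vartheta^{-kn}\ge L^s$ for large $n$. ∎

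In these examples $\Lambda=L^2$ and $\|g\|_\alpha=O(L^\alpha)$. The exponent of $\Lambda$ in Theorem 3.2 must therefore be at least $\frac12\lfloor\log_2d\rfloor$, and the exponent in Theorem 4.3 at least $\lfloor\log_2d\rfloor/\alpha$.

### 6.2. Application to blurred images

Let $\mu,\nu$ be arbitrary probability measures on the torus, and let $k_\sigma$ be the periodized Gaussian with covariance $\sigma^2I$, where $0<\sigma\le1$. Blur the two measures and add a background $0<m<1$:
$$f=(1-m)\,\mu*k_\sigma+m,\qquad g=(1-m)\,\nu*k_\sigma+m.$$
After multiplication by $e^{|x|^2/2\sigma^2}$, each density is a mixture of log-convex functions, and hence is log-convex. Theorem 3.2 applies with $\Lambda=\sigma^{-2}$. Since $k_\sigma\le(1+1/\sigma)^d$, it gives
$$\operatorname{Lip}(T)\le\frac{(1+1/\sigma)^d}m\Big(\frac{5d^2}{\sigma^2}\Big)^{\lceil\log_2d\rceil+2}.$$
The same bound holds for $T^{-1}$. It does not depend on the two images.

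### 6.3. Non-periodic densities

**Corollary 6.2.** *Let $f,g$ be probability densities on $[0,1]^d$, not necessarily periodic, which satisfy (4.1) there. Then their Brenier potential satisfies the estimates of Theorem 4.3 on the closed cube.*

*Proof.* We use the standard reflection argument. Extend $f(2x)$ and $g(2x)$ from $[0,\frac12]^d$ evenly in each variable, and then periodically. The extensions are periodic densities satisfying (4.1) with $2K$ in place of $K$.

By uniqueness, $u$ is even in each variable. Thus $T_i(x)=x_i$ whenever $x_i\in\frac12\mathbb Z$. Since $T_i$ is strictly increasing in $x_i$, the diffeomorphism $T$ maps $[0,\frac12]^d$ onto itself. Its restriction is the gradient of a convex function, so it is the Brenier map between the restricted densities. Rescaling completes the proof. ∎

## 7. Concluding remarks

For fixed $d$ and $\alpha$, optimal transport between positive Hölder densities on a torus or a cube is polynomially conditioned. For semiconvex log-densities on the torus, the Lipschitz bound is explicit, linear in the contrast, and quasi-polynomial in the dimension.

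Several points remain open. We have not computed the exponents in Theorems 4.3 and 5.1, and we do not know whether they can also be taken of order $\log d$. Asymptotically, a factor of two separates the exponents in Theorems 3.2 and 6.1. Theorem 5.1 counts exact solutions of linear elliptic equations and does not address their discretization. Finally, Lemma 3.1 is local, but an extension of Theorem 4.3 to general convex domains would require boundary estimates with polynomial constants.
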